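# Reformulation-Invariant Inference with Stability Uniform in the Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Trésor, van de Laar and de Vries require an inference operator to keep its answer when a problem is split into disjoint parts or described at another resolution. For operators induced by a continuous preorder, they obtain $f$-divergence minimisation. We ask whether the requirement can be strengthened so that nearly equivalent problems receive nearly equal answers, with a guarantee that does not depend on the prior. We work on finite spaces with compact convex information sets, and measure stability in total variation on sets of probability measures.

Divergence minimisation gives no such guarantee. On four atoms and for a suitable prior, every $f$-divergence minimiser sends two arbitrarily close information sets to answers at distance almost one. Invariance itself does allow a guarantee. We construct a continuous operator that satisfies the splitting, prior and coarse-graining axioms exactly. On $n$ atoms, its answer moves by $O\big(\sqrt{n\varepsilon\log^3(e/\varepsilon)}\big)$ when the information moves by $\varepsilon$, whatever the prior. No preorder induces it.

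A lower bound shows that the perturbation it tolerates is optimal up to a factor $O(\log^3 n)$. For every prior-consistent operator, some prior and two information sets at distance at most $1/(n-1)$ give answers at distance almost one. A rule that may ignore the prior tolerates perturbations of order $1/\log n$, so invariance has an exponential cost.

## 1 Introduction

An inference operator turns a prior and a set of admissible measures into a single measure. Trésor, van de Laar and de Vries [1] constrain it by asking that equivalent formulations of a problem lead to the same result. Their basic invariance consists of three axioms: disjoint parts are treated separately, coarse information is treated at the coarse resolution, and the prior supplies the missing detail. For a family of operators induced by continuous total preorders, they represent these axioms by minimisation of an $f$-divergence.

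This paper determines, up to logarithmic factors, how large an error in the information these axioms can be made to tolerate.

### 1.1 From equivalent to nearly equivalent problems

The three axioms apply when the information splits exactly, or when it is exactly blind to a distinction between atoms. An arbitrarily small error can destroy either property. The axioms survive such errors only if the operator has a modulus of continuity. Continuity in both the information and the prior is among the aims of [1, Appendix A.1], but no rate is given there.

We seek a rate that holds for all priors at once. This matters when the prior is itself the result of earlier updating, since its smallest weights can be exponentially small in the number of observations.

### 1.2 Two obstacles

The first obstacle concerns divergences. Their sensitivity has no bound uniform in the prior, even on four atoms. The second concerns all prior-consistent operators. A chain of distinctions, each almost irrelevant to the information, forces a large change in the answer.

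The first obstacle can be removed by giving up the preorder. The second cannot be removed, and it nearly determines the optimal tolerance.

### 1.3 Contributions

Spaces are finite, information sets are compact and convex, and the quantitative bounds concern probability measures.

1. We show that on $n\ge4$ atoms no $f$-divergence minimiser, and no countable average of such minimisers, has a modulus of continuity uniform in the prior (Theorem 4.2).
2. We prove that no prior-consistent operator tolerates perturbations of size $1/(n-1)$ for all priors (Theorem 4.3).
3. We construct one operator, defined on all finite spaces, that satisfies the three axioms and tolerates perturbations of size $c/(n\log^3 n)$ for all priors (Theorem 4.4).

### 1.4 Outline

Section 2 reviews earlier work, and Section 3 explains the results on an example. Section 4 states the axioms and theorems. Section 5 constructs the operator and proves its invariance. Sections 6 and 7 discuss scope and open questions. Appendix A proves the lower bounds, and Appendix B proves stability. No proof relies on the representation theorems of [1].

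## 2 Related Work

The closest work is [1], from which we take the axioms. It continues the programme of Shore and Johnson [2], Paris and Vencovská [3] and Csiszár [4]. These approaches assume either minimisation or a consistency principle under which an answer persists when the constraint set shrinks around it. Our operator violates that principle. Rules that are not posed as minimisations, such as the centre of mass, are discussed by Paris [5], who also treats continuity as a qualitative principle. Halpern and Koller [6] explain why invariance under changes of representation calls for a prior.

Quantitative stability has been studied for particular rules. Straszak and Vishnoi [7] prove a square-root bound for maximum-entropy distributions under perturbation of their marginals. With a general prior, their estimates involve the logarithms of the prior weights. Theorem 4.2 shows that, for general convex information, no choice of $f$-divergence removes dependence on the prior.

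Lower bounds for arbitrary rules are known in settings without a prior. Epasto, Mahdian, Mirrokni and Zampetakis [8] show that an approximate soft-max on $n$ outcomes has $\ell_\infty$-to-$\ell_1$ Lipschitz constant at least of order $\log n$. Lipschitz selections from Euclidean convex sets have optimal constant of order $\sqrt n$, the order attained by the Steiner point [9]. Theorem 4.3 is linear in $n$, and its source is the prior-consistency axiom.

The construction borrows several ideas. Its random order is that of Luce and Plackett [10, 11]. Averaging over such orders respects the merging of atoms for the same reason that weighted Shapley values respect partnerships [12]. Measuring a point by its distance to earlier points is familiar from greedy clustering [13]. Gaussian smoothing of a minimiser is used in [14]. Our key estimate is an error bound in the sense of Hoffman [15], proved by a level-set iteration in the style of Stampacchia [16]. To our knowledge, the capacities of Section 5 and the resulting bound uniform in the prior are new.

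## 3 Main Result: Informal Overview

Consider a building with floors $0,1,\dots,h$, where the prior makes each floor much less likely than the one below. A regulation says that floors $0,\dots,j$ together hold at most a fraction $j/h$ of the occupants. One inspector confirms this for all even $j$, and another for all odd $j$.

The two reports are nearly equivalent. A population satisfying one report satisfies both after its lowest fraction $1/h$ moves to the top floor.

The answers, however, must be very different. The first report leaves floor $0$ empty and cannot distinguish floors within the blocks $\{1,2\},\{3,4\},\dots$. The prior therefore places almost everyone on odd floors. The second cannot distinguish floors within $\{0,1\},\{2,3\},\dots$, so the prior places almost everyone on even floors.

**Theorem 3.1 (Main Result, Informal).** *For compact convex sets of distributions on $n$ atoms, the largest error that an invariant operator can tolerate for all priors is $1/n$, up to logarithmic factors. For $f$-divergence minimisation it is zero as soon as $n\ge4$.*

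| Rule | Tolerated error, uniformly in the prior |
|---|---|
| Best rule allowed to ignore the prior | at least $c/\log n$ |
| Any prior-consistent operator | at most $1/(n-1)$ |
| The invariant operator of Section 5 | at least $c/(n\log^3 n)$ |
| Any $f$-divergence minimiser, $n\ge4$ | $0$ |

### 3.1 Why a divergence is unstable

A divergence assigns a marginal cost to every likelihood ratio. When the prior is very uneven, the available ratios span many orders of magnitude. On one of them, the marginal cost varies by only a small fraction of its total range. A tiny transfer between the two ends of the range can then pay for a large transfer at that order of magnitude.

### 3.2 How to avoid the instability

We use the prior only to draw a random order of the atoms. Each atom receives a capacity according to how well the information distinguishes it from all earlier atoms. An atom indistinguishable from an earlier one receives capacity zero. We select a measure within these capacities by a rule that does not involve the prior, and average over the order.

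The zero capacities give exact invariance. The work lies in showing that the capacities can always be met, and that the set of measures meeting them varies stably.

## 4 Axioms and Stability Theorems

### 4.1 Inference operators

**Notation.** A space $\Omega$ is a nonempty finite set of atoms. Measures are vectors in $\mathbb R_+^\Omega$, priors are strictly positive measures, and $e_a$ is the unit mass at $a$. We write $\|\cdot\|$ for the $\ell_1$ norm and $\operatorname{dist}(P,I)$ for the $\ell_1$ distance to a set. Total variation is $\operatorname{TV}(P,P')=\frac12\|P-P'\|$, and $d(I,J)$ is the Hausdorff distance for total variation. Logarithms are natural, and $c,C$ denote positive absolute constants.

**Information sets.** Let $\mathcal K(\Omega)$ be the family of nonempty compact convex subsets of $\mathbb R_+^\Omega$. An *inference operator* assigns a measure $T_Q(I)\in I$ to every space $\Omega$, prior $Q$ and $I\in\mathcal K(\Omega)$.

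**Reformulations.** On a disjoint union, $P\oplus P'$ is the combined measure and $I\oplus I'$ is the product of the information sets. For a surjection $t:\Omega\to\Omega'$, write $t_*P$ for the pushforward. For $J\in\mathcal K(\Omega')$ and a measure $X$ on $\Omega'$, put
$$
t^\#J=\{P\ge0:t_*P\in J\},\qquad
(X\wedge Q)(a)=X(ta)\,\frac{Q(a)}{(t_*Q)(ta)}.
$$

The following are the first three inference axioms of [1, Section 4.2], restricted to $\mathcal K$ and with the prior made explicit.

**I1 (Isolated System).** $T_{Q\oplus Q'}(I\oplus I')=T_Q(I)\oplus T_{Q'}(I')$.

**I2 (Prior Consistent).** If $P=T_Q(t^\#J)$, then $P=(t_*P)\wedge Q$.

**I3 (Coarse-grain Consistent).** $t_*T_Q(t^\#J)=T_{t_*Q}(J)$.

We call an operator *invariant* if it satisfies all three. For bijective $t$, (I3) covers renaming the atoms together with their prior weights.

**Divergences.** Let $g$ be strictly convex on $(0,\infty)$. An *$f$-divergence minimiser* is an operator that returns the minimiser of
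$$
D(P)=\sum_a Q(a)\,g\big(P(a)/Q(a)\big)
$$
whenever $I$ consists of strictly positive measures. In the notation of [1], $g(x)=xf(1/x)$.

### 4.2 Stability: lower bounds and construction

**Definition 4.1 (Modulus and Tolerance).** The *modulus* of $T$ is
$$
\omega_T(n,\varepsilon)=\sup\operatorname{TV}\big(T_Q(I),T_Q(J)\big).
$$
The supremum is over all spaces with $n$ atoms, all priors $Q$, and all $I,J\in\mathcal K$ consisting of probability measures with $d(I,J)\le\varepsilon$. The *tolerance* of $T$ is
$$
\tau_T(n)=\sup\{\varepsilon\ge0:\omega_T(n,\varepsilon)\le1/2\}.
$$

For an invariant operator, the modulus controls approximate reformulations. For example, if sets of probability measures satisfy $d(I,t^\#J)\le\varepsilon$, then $T_Q(I)$ is within $\omega_T(n,\varepsilon)$ of $T_{t_*Q}(J)\wedge Q$.

**Theorem 4.2 (Instability of Divergences).** *Let $T$ be an $f$-divergence minimiser, or a fixed countable convex combination of such minimisers. Then $\omega_T(n,\varepsilon)=1$ for all $n\ge4$ and $\varepsilon>0$.*

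*Proof sketch.* A pigeonhole argument over likelihood ratios produces two nearby segments that are minimised at opposite ends. The full proof is in Appendix A.1. ∎

**Theorem 4.3 (Cost of Prior Consistency).** *Let $T$ satisfy (I2), and let $n\ge2$. Then*
$$
\omega_T\Big(n,\frac1{n-1}\Big)=1,\qquad
\omega_T(n,\varepsilon)\ge\tfrac12\min\{1,(n-1)\varepsilon\}\quad(\varepsilon>0).
$$

*Proof sketch.* Use the two reports of Section 3 and interpolate between them. The full proof is in Appendix A.2. ∎

**Theorem 4.4 (Stable Invariant Inference).** *There is an inference operator $T^\star$ with the following properties.*

1. *It satisfies (I1)–(I3).*
2. *It is jointly continuous in $(Q,I)$, and is unchanged when $Q$ is multiplied by a positive constant.*
3. *For all $n$ and $0<\varepsilon\le1$,*
$$
\omega_{T^\star}(n,\varepsilon)\le C\min\{\sqrt\sigma,\ \sqrt n\,\sigma\},
\qquad \sigma=n\varepsilon\log^3(e/\varepsilon).
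$$
4. *It is not given by selecting the minimal elements of a preorder on measures.*

*Proof sketch.* Section 5 defines $T^\star$ and proves parts 1 and 4. Appendix B proves parts 2 and 3, using an error bound whose constant does not depend on $n$. ∎

**Corollary 4.5 (Optimal Tolerance).** *For $n\ge2$,*
$$
\frac{c}{n\log^3 n}\le\sup_{T\text{ invariant}}\tau_T(n)\le\frac1{n-1}.
$$
*There is an operator satisfying (I1) with tolerance at least $c/\log n$.*

*Proof.* The upper bound is Theorem 4.3. At $\varepsilon=c/(n\log^3n)$, we have $\sigma\le Cc\,(1+\log(1/c))^3$, which tends to zero with $c$. Theorem 4.4 therefore gives the lower bound. For the last assertion, use the rule $R$ of Section 5.3 and Lemma B.3. ∎

## 5 Construction of the Operator

### 5.1 Novelty and capacities

Fix $I\in\mathcal K(\Omega)$ and a linear order $\prec$ on $\Omega$. For distinct atoms $a,b$, let
$$
m_{ab}P=P+P(a)(e_b-e_a)
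$$
be the measure obtained by moving all mass from $a$ to $b$. This linear map does not increase the $\ell_1$ norm. Set
$$
M_I(a)=\max_{P\in I}P(a),\qquad
r_I(a,b)=\max_{P\in I}\operatorname{dist}(m_{ab}P,I).
$$

Define $\theta(0)=0$ and $\theta(x)=xL(x)$ for $x>0$, where
$$
L(x)=\begin{cases}8\log^2(e^2/x),&0<x\le1,\\ 32,&x\ge1.\end{cases}
$$
The function $L$ is nonincreasing and at least $32$. The function $\theta$ is continuous, and it is concave and nondecreasing on $[0,1]$. Comparison with an integral gives
$$
\sum_{k\ge0}\frac1{L(2^{-k})}\le\frac18\Big(\frac14+\frac1{2\log2}\Big)<\frac18. \tag{5.1}
$$

**Definition 5.1 (Novelty and Reduced Information).** The *novelty* of an atom is
$$
w(a)=\min\Big\{M_I(a),\ \min_{b\prec a}r_I(a,b)\Big\},
$$
where the inner minimum is omitted for the first atom. Its *capacity* is $z(a)=\theta(w(a))$. The *reduced information set* is
$$
K_\prec(I)=\{P\in I:P\le z\}.
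$$

We write $w(S)=\sum_{a\in S}w(a)$. For $\phi\in\mathbb R^\Omega$, put
$$
\nu(\phi)=\min_{P\in I}\langle\phi,P\rangle,\qquad \phi^\lambda=\min(\phi,\lambda).
$$

**Lemma 5.2 (Truncation).** *For all $\phi\in\mathbb R^\Omega$, $\lambda\ge0$ and $P\in I$,*
$$
\nu(\phi)\le\langle\phi^\lambda,P\rangle+\|\phi\|_\infty\,w(\{\phi>\lambda\}). \tag{5.2}
$$

*Proof.* Let $S=\{\phi>\lambda\}$. Starting from $P$, process the atoms of $S$ from last to first. If $w(a)=r_I(a,b)$ for some $b\prec a$, move the current mass of $a$ to such a $b$. Otherwise $w(a)=M_I(a)$, and we delete the mass at $a$.

Each step is an $\ell_1$ contraction that sends every element of $I$ to within $w(a)$ of $I$. It therefore increases the distance to $I$ by at most $w(a)$. The final measure $X$ satisfies $\operatorname{dist}(X,I)\le w(S)$.

Mass moves only to earlier atoms, so $X$ vanishes on $S$. Outside $S$, it equals $P$ plus additional mass totalling at most $P(S)$. Since $\phi\le\lambda$ there and $\lambda\ge0$, we get $\langle\phi,X\rangle\le\langle\phi^\lambda,P\rangle$. A nearest point of $I$ to $X$ now gives (5.2). ∎

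**Lemma 5.3 (Feasibility).** *Some $P\in I$ satisfies $P\le4w\le z/8$. In particular, $K_\prec(I)\in\mathcal K(\Omega)$.*

*Proof.* Let $\phi\ge0$ be nonzero, and put $\lambda_k=2^{-k}\|\phi\|_\infty$. Apply (5.2) to $\phi^{\lambda_k}$ at level $\lambda_{k+1}$ and minimise over $P$. This gives
$$
\nu(\phi^{\lambda_k})\le\nu(\phi^{\lambda_{k+1}})+\lambda_k\,w(\{\phi>\lambda_{k+1}\}).
$$
Since $I$ is bounded, $\nu(\phi^{\lambda_k})\to0$. Summing over $k\ge0$ yields
$$
\nu(\phi)\le\sum_a w(a)\sum_{k:\,\lambda_k<2\phi(a)}\lambda_k\le4\langle\phi,w\rangle.
$$
If $I$ were disjoint from $4w-\mathbb R_+^\Omega$, strict separation would give $\phi\ge0$ with $\nu(\phi)>4\langle\phi,w\rangle$, a contradiction. Finally, $z\ge32w$. ∎

### 5.2 Behaviour under reformulation

For a surjection $t:\Omega\to\Omega'$, call the first atom of each fibre its *leader*. The order of the leaders induces an order $\prec'$ on $\Omega'$.

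**Lemma 5.4 (Invariance of the Reduced Set).**

1. *$K_\prec(I\oplus I')=K_\prec(I)\oplus K_\prec(I')$, with the restricted order on each part.*
2. *$K_\prec(t^\#J)$ consists of the measures in $K_{\prec'}(J)$, with the mass of each point placed on the leader of its fibre.*

*Proof.* For part 1, the quantities $M(a)$ and $r(a,b)$ within one part are unaffected by the other part. Suppose $a$ and $b$ lie in different parts. The product contains a measure with $P(a)=M(a)$ and $P(b)=M(b)$. Then $m_{ab}P$ exceeds the largest admissible mass at $b$ by $M(a)$, so $r(a,b)\ge M(a)$. Atoms of the other part therefore do not affect $w(a)$. The capacities are those computed on the two parts separately.

For part 2, let $I=t^\#J$. For every measure $X$,
$$
\operatorname{dist}(X,I)=\operatorname{dist}(t_*X,J).
$$
One inequality holds because $t_*$ is a contraction. For the other, adjust the mass of each fibre to its target by only adding or only removing mass in that fibre.

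If $ta=tb$, then $m_{ab}I\subseteq I$, so $r_I(a,b)=0$. Thus every atom other than a leader has capacity zero.

Suppose $ta\ne tb$. For $P\in I$, the measure $t_*m_{ab}P$ lies on the segment from $t_*P$ to $m_{ta,tb}(t_*P)$. It equals the latter endpoint when $a$ carries all the mass of its fibre. Convexity of the distance to $J$ gives $r_I(a,b)=r_J(ta,tb)$. Also, $M_I(a)=M_J(ta)$.

The atoms preceding a leader $a$ meet exactly the fibres that precede $ta$. Hence $a$ has the same novelty and capacity as $ta$. ∎

### 5.3 Averaging over orders

For $G\in\mathbb R^\Omega$, let $P_G(K)$ be the unique minimiser over $K\in\mathcal K(\Omega)$ of
$$
\Phi_G(P)=\sum_a P(a)\big(\log P(a)+G(a)\big),\qquad 0\log0=0.
$$
Take the coordinates of $G$ to be independent standard Gaussians, and set
$$
R(K)=\mathbb E\,P_G(K)\in K.
$$
The objective is a sum over atoms and the coordinates of $G$ are identically distributed. So $R$ respects products and renamings, and it ignores atoms on which all of $K$ vanishes.

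Given a prior $Q$, give each atom $a$ an independent exponential clock of rate $Q(a)$. Order the atoms by their ringing times. Thus
$$
\Pr\nolimits_Q(a_1\prec\dots\prec a_n)=\prod_{i=1}^n\frac{Q(a_i)}{Q(a_i)+\dots+Q(a_n)}. \tag{5.3}
$$

**Definition 5.5 (The Operator).**
$$
T^\star_Q(I)=\sum_{\prec}\Pr\nolimits_Q(\prec)\;R\big(K_\prec(I)\big).
$$
This belongs to $I$ by Lemma 5.3 and convexity.

*Proof of Theorem 4.4, parts 1 and 4.* On a disjoint union, the restriction of the random order to either part has the law (5.3) for that part's prior. Lemma 5.4(1) and the product property of $R$ give (I1).

For a surjection $t$, the first ringing times of the fibres are independent exponentials with rates given by $t_*Q$. The leaders are independent of these times, and $a$ leads its fibre with probability $Q(a)/(t_*Q)(ta)$. Lemma 5.4(2) therefore gives
$$
T^\star_Q(t^\#J)(a)=\frac{Q(a)}{(t_*Q)(ta)}\;T^\star_{t_*Q}(J)(ta).
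$$
This proves (I2) and (I3).

For part 4, take two atoms with equal prior weights. Let $I$ be the set of all probability measures, and let $J=\{P\in I:P(1)\ge1/2\}$. By (I2), $T_Q^\star(I)=(1/2,1/2)$, which lies in $J$.

If $1\prec2$, then $r_J(2,1)=0$, so $K_\prec(J)=\{e_1\}$. This order has probability $1/2$, and hence $T_Q^\star(J)(1)\ge3/4$. But a minimal element of $I$ under a preorder remains minimal in every subset containing it. ∎

## 6 Discussion

### 6.1 The role of the preorder

The representation in [1] combines invariance with an ordering hypothesis. Our results measure what that hypothesis costs on compact convex information. Invariance permits a modulus that depends only on the number of atoms, while the divergences obtained from the ordering hypothesis have none.

Simply averaging several divergence minimisers does not help, by Theorem 4.2. The operator $T^\star$ succeeds because the prior affects only the weights of finitely many rules, each of which is stable.

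### 6.2 Moderate and extreme priors

For a normalised prior with smallest weight $q$, take $G=-\log Q$ in Lemma B.3. Kullback–Leibler minimisation then has modulus $O\big(\sqrt{\varepsilon\log(e/(q\varepsilon))}\big)$ at that prior. For a nearly uniform prior and moderate $\varepsilon$, this is better than our bound for $T^\star$. The guarantee for $T^\star$ is stronger when $q$ is extremely small. It is also stronger as $\varepsilon\to0$ at a fixed prior, being linear in $\varepsilon$ up to logarithms.

### 6.3 Scope and limitations

The construction is defined on compact convex information sets, a smaller domain than the Borel sets admitted in [1]. We do not claim the further axioms (I4) and (I5) of that paper, nor an efficient algorithm.

Corollary 4.5 leaves a factor of order $\log^3 n$ open. For very small $\varepsilon$, the modulus is determined only between the orders $n\varepsilon$ and $n^{3/2}\varepsilon\log^3(e/\varepsilon)$.

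The restriction to finite spaces is necessary. The argument of Appendix A.2 applies equally to a partition into events whose prior masses decrease by a factor of at least $\rho$. A finite prior with infinitely many disjoint events of positive mass has such partitions for every length and every $\rho$. A prior-consistent operator defined on the corresponding coarse information sets is then not uniformly continuous, even at that single prior.

## 7 Conclusions

For compact convex information on finite spaces, exact reformulation invariance is compatible with a stability guarantee that holds for every prior. On $n$ atoms, the best tolerated error is $1/n$ up to logarithmic factors. Prior consistency alone forces the upper limit. An operator built from random orders and capacities nearly attains it, whereas every $f$-divergence minimiser has tolerance zero from four atoms onwards.

It remains open whether the logarithmic factors can be removed, and whether the same uniformity is compatible with the fine-grain axiom (I4) of [1].

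## Appendix A. Lower Bounds

### A.1 Proof of Theorem 4.2

Write $T=\sum_i p_iT^i$, where $T^i$ has generator $g_i$. Let $\psi_i$ be the right derivative of $g_i$, which is strictly increasing. For strictly positive $P,Y$, the subgradient inequality and strict convexity give
$$
\langle\psi_i(P/Q),Y-P\rangle\ge0
\quad\Longrightarrow\quad T^i_Q([P,Y])=P. \tag{A.1}
$$

Fix $0<\varepsilon<\mu<1/4$, a number $y\in(0,1)$ and an integer $N\ge1$. Put $\rho=(1+y)/(1-y)$, and for $0\le k<N$ set
$$
\Lambda_i=\psi_i(2\rho^N)-\psi_i(2),\qquad
\gamma_{ik}=\frac{\psi_i(2\rho^{k+1})-\psi_i(2\rho^k)}{\Lambda_i}.
$$
Since $\sum_k\gamma_{ik}=1$, some $k$ satisfies $\sum_i p_i\gamma_{ik}\le1/N$. Fix this $k$, and call $i$ *good* if $\gamma_{ik}\le\varepsilon$. The other indices have total weight at most $1/(N\varepsilon)$.

Set
$$
m=\tfrac12-\mu,\qquad s=\frac{m(1-y)}{2\rho^k},\qquad q=\frac{\mu}{2\rho^N},
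$$
and define
$$
\begin{aligned}
Q&=(s,\ s,\ q,\ 1-2s-q),\\
P&=(m(1+y),\ m(1-y),\ \mu,\ \mu),\\
P'&=(m(1-y),\ m(1+y),\ \mu,\ \mu).
\end{aligned}
$$
Here $s\le1/4$ and $q\le1/8$, so $Q(4)\ge3/8>\mu$. The first three coordinates of $P/Q$ are $2\rho^{k+1}$, $2\rho^k$ and $2\rho^N$, and the fourth is below $1$.

Let $v=\varepsilon(e_3-e_4)$. For good $i$,
$$
\langle\psi_i(P/Q),P'+v-P\rangle\ge-2my\,\gamma_{ik}\Lambda_i+\varepsilon\Lambda_i\ge0.
$$
The segments $I=[P,P'+v]$ and $J=[P+v,P']$ consist of strictly positive probability measures, and $d(I,J)\le\varepsilon$. By (A.1) and the symmetry of the first two atoms, $T^i_Q(I)=P$ and $T^i_Q(J)=P'$ for every good $i$. Therefore
$$
\omega_T(4,\varepsilon)\ge(1-2\mu)y-\frac2{N\varepsilon}.
$$
Let $N\to\infty$ and then $y\to1$. This gives $\omega_T(4,\varepsilon)\ge1-2\mu$ whenever $\varepsilon<\mu$. The modulus is nondecreasing in $\varepsilon$ and $\mu$ can be arbitrarily small, so it equals one for every $\varepsilon>0$.

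For $n>4$, split the fourth atom into $n-3$ equal parts in the prior and in every measure. This changes neither the divergences nor the distances. ∎

### A.2 Proof of Theorem 4.3

Let $h=n-1$, $\Omega=\{0,\dots,h\}$ and $Q(j)=\rho^{-j}$, where $\rho>1$. Write $F_j(P)=P(\{0,\dots,j\})$. For $i=0,1$, let $I_i$ be the set of probability measures satisfying
$$
F_j(P)\le j/h\qquad\text{for all }j\in\Omega\text{ with }j\equiv i\pmod2.
$$
Both sets are compact and convex, and both contain $e_h$.

If $P\in I_i$, then $F_j(P)\le(j+1)/h$ for every $j<h$, because one of $j,j+1$ has the required parity. Move the lowest $1/h$ of the mass to atom $h$. For $j<h$, this replaces $F_j$ by $(F_j-1/h)_+\le j/h$. The resulting measure belongs to both sets, so $d(I_0,I_1)\le1/h$.

The set $I_0$ has the form $t^\#J$ for the partition $\{0\},\{1,2\},\{3,4\},\dots$, and it forces $P(0)=0$. By (I2), the odd atom of each remaining block receives at least a fraction $\rho/(1+\rho)$ of the block's mass. This also holds if the last block is a singleton. Thus $T_Q(I_0)$ gives the odd atoms mass at least $\rho/(1+\rho)$.

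Likewise, $I_1$ depends only on the partition $\{0,1\},\{2,3\},\dots$. So $T_Q(I_1)$ gives the even atoms mass at least $\rho/(1+\rho)$, and
$$
\operatorname{TV}\big(T_Q(I_0),T_Q(I_1)\big)\ge\frac{\rho-1}{\rho+1}.
$$
Letting $\rho\to\infty$ proves the first assertion.

For the second, the sets $I_s=(1-s)I_0+sI_1$ satisfy $d(I_s,I_{s'})\le|s-s'|/h$. Divide $[0,1]$ into $k=\lceil1/(h\varepsilon)\rceil$ equal intervals. The triangle inequality, followed by $\rho\to\infty$, gives
$$
\omega_T(n,\varepsilon)\ge1/k\ge\tfrac12\min\{1,h\varepsilon\}.\qquad∎
$$

## Appendix B. Stability of the Operator

### B.1 An error bound for the capacities

Fix an order $\prec$. The constant in the next lemma does not depend on the number of atoms or on the size of their capacities.

**Lemma B.1 (Error Bound).** *Suppose every measure in $I$ has total mass at most $B$, where $B\ge1$. Put $\Gamma=3+4B$. Then, for every $Y\in I$,*
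$$
\operatorname{dist}\big(Y,K_\prec(I)\big)\le\Gamma\,\|(Y-z)_+\|.
$$

*Proof.* Let $P$ minimise
$$
X\longmapsto\|X-Y\|+\Gamma\|(X-z)_+\|
$$
over $I$. Comparison with $X=Y$ gives $\|P-Y\|\le\Gamma\|(Y-z)_+\|$. It therefore suffices to show that $P\le z$.

By the optimality condition for a finite convex function on a convex set, $P$ minimises $\langle\phi,\cdot\rangle$ over $I$ for some subgradient $\phi=u+v$. Here $|u|\le1$, $0\le v\le\Gamma$, and
$$
v(a)>0\ \Rightarrow\ P(a)\ge z(a),\qquad
P(a)>z(a)\ \Rightarrow\ v(a)=\Gamma. \tag{B.1}
$$

Lemma 5.3 provides $X\in I$ with $X\le z/8$. From $\langle\phi,P\rangle\le\langle\phi,X\rangle$ and (B.1),
$$
\langle v,P\rangle\le\langle v,X\rangle+2B\le\tfrac18\langle v,P\rangle+2B.
$$
Hence $\langle v,P\rangle\le3B$.

Define levels and level sets by
$$
\lambda_0=1+3B,\qquad
\lambda_{k+1}=\lambda_k+\frac{2(\Gamma+1)}{L(2^{-k})},\qquad
S_k=\{\phi>\lambda_k\}.
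$$
We claim that $P(S_k)\le2^{-k}$ for all $k$. For $k=0$, this follows from $S_0\subseteq\{v>3B\}$ and $\langle v,P\rangle\le3B$.

Assume the claim for $k$. Every $a\in S_k$ has $v(a)>0$, so
$$
w(a)\le z(a)\le P(a)\le2^{-k}.
$$
Since $L$ is nonincreasing, $w(a)L(2^{-k})\le z(a)\le P(a)$. Summing over $S_k$ gives
$$
w(S_k)\le\frac{2^{-k}}{L(2^{-k})}.
$$
Now apply Lemma 5.2, using $\nu(\phi)=\langle\phi,P\rangle$ and $\|\phi\|_\infty\le\Gamma+1$:
$$
(\lambda_{k+1}-\lambda_k)\,P(S_{k+1})
\le\langle(\phi-\lambda_k)_+,P\rangle
\le\frac{(\Gamma+1)\,2^{-k}}{L(2^{-k})}.
$$
Thus $P(S_{k+1})\le2^{-k-1}$, which proves the claim.

By (5.1), every level satisfies
$$
\lambda_k<1+3B+\frac{\Gamma+1}{4}=\Gamma-1.
$$
If $P(a)>z(a)$, then $\phi(a)\ge\Gamma-1$ by (B.1), so $a$ belongs to every $S_k$. The claim forces $P(a)=0$, contradicting $P(a)>z(a)\ge0$. ∎

**Lemma B.2 (Stability of the Reduced Set).** *The map $K_\prec$ is continuous on $\mathcal K(\Omega)$. If $I,I'$ consist of probability measures on $n$ atoms and $d(I,I')\le\varepsilon\le1/4$, then*
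$$
d\big(K_\prec(I),K_\prec(I')\big)\le128\,n\varepsilon\log^2(e/\varepsilon).
$$

*Proof.* First let $I,I'$ be any sets in $\mathcal K(\Omega)$ with masses at most $B$ and $d(I,I')\le\varepsilon$. Their Hausdorff distance in $\ell_1$ is at most $2\varepsilon$. Since $m_{ab}$ is a contraction,
$$
|M_I(a)-M_{I'}(a)|\le2\varepsilon,\qquad
|r_I(a,b)-r_{I'}(a,b)|\le4\varepsilon.
$$
So the novelties satisfy $|w(a)-w'(a)|\le4\varepsilon$.

Given $P\in K_\prec(I)$, choose $Y\in I'$ with $\|Y-P\|\le2\varepsilon$. Then $\|(Y-z')_+\|\le2\varepsilon+\|z-z'\|$. Apply Lemma B.1 to $I'$, and then exchange the roles of the sets, to obtain
$$
2\,d\big(K_\prec(I),K_\prec(I')\big)\le2\varepsilon+\Gamma\big(2\varepsilon+\|z-z'\|\big).
$$
Continuity follows because $\theta$ is continuous.

For probability measures, $\Gamma=7$ and all novelties lie in $[0,1]$. On that interval, $\theta$ is concave and nondecreasing with $\theta(0)=0$. Hence $\|z-z'\|\le n\theta(4\varepsilon)$. Since $\theta(4\varepsilon)\ge128\varepsilon$,
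$$
d\big(K_\prec(I),K_\prec(I')\big)\le4n\theta(4\varepsilon)
\le128\,n\varepsilon\log^2(e/\varepsilon).\qquad∎
$$

### B.2 Stability of the selection rule

The next lemma combines standard entropy estimates with Gaussian smoothing. We use Csiszár's inequality [17]: if $P$ minimises $\mathrm{KL}(\cdot\|Q)$ on a convex set of distributions and the minimum is finite, then every $Y$ in the set satisfies
$$
\mathrm{KL}(Y\|Q)\ge\mathrm{KL}(Y\|P)+\mathrm{KL}(P\|Q).
$$
We also use Pinsker's inequality, $\mathrm{KL}(Y\|P)\ge2\operatorname{TV}(Y,P)^2$.

**Lemma B.3.** *Let $K,K'\in\mathcal K$ consist of probability measures on $n$ atoms, with $d(K,K')\le\eta$ and $0<\eta\le1$. For every $G$,*
$$
\operatorname{TV}\big(P_G(K),P_G(K')\big)\le\eta+\sqrt{\kappa(G)/2},\qquad
\kappa(G)=\eta\big(\log(en/\eta)+2\|G\|_\infty\big).
$$
*Moreover, with $\beta=\eta\log(en/\eta)$,*
$$
\operatorname{TV}\big(R(K),R(K')\big)\le C\min\{\sqrt\beta,\ \sqrt n\,\beta\}.
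$$

*Proof.* Two distributions $X,Y$ at total variation distance $s\in(0,\eta]$ can be written as
$$
X=(1-s)Z+sX_1,\qquad Y=(1-s)Z+sY_1
$$
for distributions $Z,X_1,Y_1$. Let $H$ denote Shannon entropy. Both $H(X)$ and $H(Y)$ are at least $(1-s)H(Z)$. Both are at most $(1-s)H(Z)+s\log n+H(s,1-s)$. They therefore differ by at most $s\log(en/s)\le\eta\log(en/\eta)$. Adding the linear term gives
$$
|\Phi_G(X)-\Phi_G(Y)|\le\kappa(G). \tag{B.2}
$$

Let $P=P_G(K)$ and $P'=P_G(K')$. By symmetry, assume $\Phi_G(P')\le\Phi_G(P)$. Choose $Y\in K$ within $\eta$ of $P'$ in total variation. On distributions, $\Phi_G$ differs by a constant from relative entropy to the prior proportional to $e^{-G}$. Thus
$$
2\operatorname{TV}(Y,P)^2\le\mathrm{KL}(Y\|P)\le\Phi_G(Y)-\Phi_G(P)\le\kappa(G),
$$
which proves the first assertion.

For Gaussian $G$, we have $\mathbb E\|G\|_\infty^2\le C\log(en)$, and so $(\mathbb E\kappa^2)^{1/2}\le C\beta$. Averaging the first assertion gives the bound $C\sqrt\beta$.

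For the other bound, put $V_K(G)=\min_K\Phi_G$. This function is concave and Lipschitz in $G$, and its gradient is the unique minimiser $P_G(K)$. Gaussian integration by parts gives $R(K)=\mathbb E[G\,V_K(G)]$. By (B.2), $|V_K-V_{K'}|\le\kappa$. The Cauchy–Schwarz inequality now yields
$$
\|R(K)-R(K')\|
=\max_{u\in\{-1,1\}^n}\mathbb E\big[\langle u,G\rangle(V_K-V_{K'})(G)\big]
\le\sqrt n\,(\mathbb E\kappa^2)^{1/2}
\le C\sqrt n\,\beta.\qquad∎
$$

### B.3 Proof of Theorem 4.4, parts 2 and 3

For fixed $G$, the unique minimiser of the continuous function $\Phi_G$ depends continuously on $K\in\mathcal K(\Omega)$. Dominated convergence makes $R$ continuous. Each $K_\prec$ is continuous by Lemma B.2. The weights (5.3) are continuous in $Q$ and unchanged by rescaling it. This proves part 2.

For part 3, put $\eta=128\,n\varepsilon\log^2(e/\varepsilon)$. If $\eta>1$, then $\sigma>1/128$, and the bound follows from $\omega_{T^\star}\le1$.

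Otherwise $\varepsilon\le1/4$. Let $I,I'$ be sets of probability measures with $d(I,I')\le\varepsilon$. For every order, Lemma B.2 gives $d(K_\prec(I),K_\prec(I'))\le\eta$. Since $\eta\ge n\varepsilon$,
$$
\eta\log(en/\eta)\le\eta\log(e/\varepsilon)=128\,\sigma.
$$
Lemma B.3 therefore gives
$$
\operatorname{TV}\big(R(K_\prec(I)),R(K_\prec(I'))\big)\le C\min\{\sqrt\sigma,\ \sqrt n\,\sigma\}
$$
for every order. Averaging with the weights (5.3) preserves this bound for every prior $Q$. ∎
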